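# On the number of efficiently computable linear features needed to match maximum mutual information for homoscedastic Gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how closely a tractable criterion for linear feature extraction can approach maximization of mutual information. For Gaussian classes with known parameters and a common covariance matrix, we give a concave criterion and a randomized polynomial-time algorithm. For $r\ge 18m$, the algorithm returns $r$ features that carry the class information of the best $m$ features, up to $(Cm/r)^{r/2}$ nats and a numerical tolerance. Here $C$ is a large absolute constant, independent of the dimension, the number of classes, the priors and the means. Thus $O(m+\log(1/\varepsilon))$ features suffice for a loss of $\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent is optimal as $r/m\to\infty$. Under the same complexity assumption, no such guarantee exists for unequal covariance matrices: no fixed number of efficiently computed features comes within any fixed number of nats of the best single feature.

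*Keywords:* Linear feature extraction; Linear discriminant analysis; Maximization of mutual information; Convex relaxation; Hardness of approximation

## 1. Introduction

Supervised linear feature extraction seeks a few linear functions of an observation that keep its class recognizable. Linear discriminant analysis (LDA) and heteroscedastic discriminant analysis (HDA) [1] do this with second order statistics. Maximization of mutual information (MMI) uses the whole distribution, at the price of a hard optimization problem.

Petridis and Perantonis [2] placed the three criteria in one framework. For Gaussian classes with a common covariance matrix, the criteria coincide and are Bayes optimal, provided that enough features are extracted to lose no information at all. They closed with two questions. What happens when this zero information loss assumption fails? And is there a tractable criterion with the efficiency of MMI? The questions matter even for a very small departure from the assumption. In Section 6 one feature keeps almost all the information about $K$ classes, while the first $K/4$ LDA features misclassify half of the observations.

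Later work has reweighted pairs of classes [3], searched over the orderings of the projected means [4], and optimized surrogates of mutual information [5,6]. Mutual information itself has been optimized by gradient methods [7,8], and optimal projections are known in special two-class cases [9]. Pairwise distances give computable bounds on the information of a given projection [10]. To our knowledge, no earlier polynomial-time method is guaranteed to approach the MMI optimum with a number of features that is independent of the number of classes.

The present paper answers both questions for Gaussian classes with known parameters, by

- constructing, for a common covariance matrix, a concave criterion from which $r\ge18m$ features are extracted in randomized polynomial time, losing at most $(Cm/r)^{r/2}$ nats, plus a tolerance, against the best $m$ features (Theorem 1);
- proving that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method guarantees a loss of $\big(cm/(r\log(2r/m))\big)^{r/2}$, where $c>0$ is an absolute constant (Theorem 2);
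- proving, under the same assumption, that no bounded loss can be guaranteed with a fixed number of features when the covariance matrices differ (Theorem 3).

Several ingredients are borrowed. Mutual information in a Gaussian channel is concave in the matrix signal-to-noise ratio [11–13]. The convex hull of the rank $m$ projections is classical [14]. Our constraint uses a kernel like those of projection theorems in fractal geometry [15], and our rounding is a randomized range finder [16]. The hardness proofs start from a reduction of Briët, Regev and Saket [17], which builds on Ref. [18]. The main new steps are the criterion itself and the comparison in Proposition 3. Aishwarya and Li [19] proved that information cannot decrease if no distance between class means shrinks. We need a comparison in which each distance may shrink with small probability, and whose error does not grow with the number of classes.

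Section 2 states the problem, Section 3 defines the criterion, and Section 4 extracts features from it. Section 5 gives the computational limits. Section 6 contains examples, and Section 7 discusses consequences and open questions. The longer proofs are in Appendix A.

## 2. Foundations

### 2.1. The feature extraction problem

The class $\Omega$ takes the values $1,\dots,K$ with probabilities $p_k>0$, and the observation $X$ lies in $\mathbb R^n$. Logarithms are natural, $\mathcal H$ denotes entropy and $\mathcal I$ mutual information. The MMI optimum with $m\le n$ features is

$$\mathcal I_m^*=\max_{A\in\mathbb R^{n\times m}}\mathcal I(\Omega;A^\top X).$$

**Definition 1 (HOG model).** The homoscedastic Gaussian model holds if $X$ given $\Omega=k$ has distribution $\mathcal N(\mu_k,\Sigma)$, with the same nonsingular $\Sigma$ for all $k$.

We assume this model except in Theorem 3. The parameters are given as input. After whitening we may take $\Sigma=I$, and we may take the columns of $A$ to be orthonormal.

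### 2.2. Information about a group of classes

For a positive semidefinite matrix $P=BB^\top$, put

$$y_k=B^\top\mu_k,\qquad d_{jk}(P)=|y_j-y_k|^2=(\mu_j-\mu_k)^\top P(\mu_j-\mu_k).$$

Let $\varphi$ be the standard Gaussian density and $\varphi_k(y)=\varphi(y-y_k)$. For a set $S$ of classes and $j,k\in S$, define $q_S=\sum_{k\in S}p_k\varphi_k$ and

$$a_k^S(P)=\int\varphi_k\log\frac{\varphi_k}{q_S},\qquad \mathcal I_S(P)=\sum_{k\in S}p_ka_k^S(P),\qquad \pi_{jk}^S(P)=\int\frac{p_jp_k\varphi_j\varphi_k}{q_S}.$$

These quantities do not depend on the choice of $B$. We set $\mathcal I_\emptyset=0$ and omit $S$ when it contains all classes. For $A$ with orthonormal columns, $\mathcal I(AA^\top)=\mathcal I(\Omega;A^\top X)$. The weight $\pi^S_{jk}$ measures how often classes $j$ and $k$ are confused.

**Lemma 1.** *The function $\mathcal I_S(P)$ is concave in $P$, and for all positive semidefinite $P,Q$,*

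$$\mathcal I_S(P)\le\mathcal I_S(Q)+\frac14\sum_{j,k\in S}\pi^S_{jk}(Q)\big(d_{jk}(P)-d_{jk}(Q)\big).\tag{1}$$

*It is also submodular in $S$, and for $k\in S$,*

$$\mathcal I_S(P)-\mathcal I_{S\setminus\{k\}}(P)\ge p_k\big(a_k^S(P)-1\big).\tag{2}$$

The proof is in Appendix A.1.

## 3. A concave criterion

One could simply maximize $\mathcal I(P)$ over the convex hull of the rank $m$ projections. This fails, because a matrix of high rank can hold far more information than any few features (Example 2). We therefore add variables $\tau_k$, the information credited to each class, and constrain them as an $m$-dimensional feature space would. Write

$$\kappa_{jk}(P)=\big(1+d_{jk}(P)/m\big)^{-m}.$$

**Definition 2 (Relaxed MMI criterion).** Let $\mathcal D$ be the set of pairs $(P,\tau)$ with $0\preceq P\preceq I$, $\operatorname{tr}P\le m$, $\tau\in[0,\infty)^K$ and

$$\sum_{k=1}^Kp_ke^{\tau_k}\kappa_{jk}(P)\le3\qquad\text{for every class }j.\tag{3}$$

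The criterion is to maximize over $\mathcal D$ the function

$$F(P,\tau)=\min_S\Big[\mathcal I_S(P)+\sum_{k\notin S}p_k\tau_k\Big].\tag{4}$$

Constraint (3) limits the credit that can be packed around any one class. The minimum in (4) prevents a group of classes from being credited with more than $P$ conveys about it.

**Proposition 1.** *The set $\mathcal D$ is convex, $F$ is concave, and $\max_{\mathcal D}F\ge\mathcal I_m^*$.*

**Proof.** Each term of (3) is a positive multiple of the exponential of $\tau_k-m\log(1+d_{jk}(P)/m)$, which is convex. By Lemma 1, $F$ is a minimum of concave functions.

Let $A$ be MMI optimal, $P=AA^\top$ and $\tau_k=a_k(P)\ge0$. Since $q_S\le q$, we have $a_k^S(P)\ge\tau_k$. Hence $F(P,\tau)\ge\sum_kp_k\tau_k=\mathcal I^*_m$. It remains to check (3).

Take $B=A$, and let $g$ be any probability density on $\mathbb R^m$. Jensen's inequality gives

$$\sum_kp_k\,e^{\tau_k-\mathrm{KL}(\varphi_k\|g)}=\sum_kp_k\exp\int\varphi_k\log\frac gq\le\sum_kp_k\int\varphi_k\frac gq=1.\tag{5}$$

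For $0<u\le1/2$ choose $g=\mathcal N(y_j,I/(2u))$. Then $\mathrm{KL}(\varphi_k\|g)\le\frac m2\log\frac1{2u}+ud_{jk}$. Using the case $u=1/2$ for larger $u$, we obtain

$$\sum_kp_ke^{\tau_k-ud_{jk}}\le1+(2u)^{-m/2}\qquad\text{for all }u>0.$$

Average this over a Gamma variable $u$ with shape $m$ and rate $m$. The left side becomes that of (3). By Stirling's formula, the right side becomes

$$1+\Big(\frac m2\Big)^{m/2}\frac{\Gamma(m/2)}{\Gamma(m)}\le1+\sqrt2\Big(\frac{\sqrt e}2\Big)^me^{1/(6m)}<3.\qquad\square$$

LDA also arises from (5). Take $g$ to be the Gaussian with the mean and covariance of $q$, and move the average over $k$ into the exponent. This bounds $\mathcal I(\Omega;A^\top X)$ by half the LDA log-determinant criterion, as in Ref. [2]. The new criterion keeps the classes separate instead of averaging them.

**Proposition 2.** *Given $\eta,\gamma\in(0,1)$, a randomized algorithm finds, with probability at least $1-\gamma$, a point of $\mathcal D$ with $F\ge\max_{\mathcal D}F-\eta$. Its running time is polynomial in the input size, $1/\eta$ and $\log(1/\gamma)$.*

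The proof is in Appendix A.2.

## 4. From the criterion to the features

### 4.1. Rounding

Fix $(P,\tau)\in\mathcal D$ and $r\ge18m$, and put $\rho=r-2m$. We form a projection $Q$ as follows.

1. Write $P=P_1+P_2$, where $P_1$ contains the eigenvalues above $1/2$. Its rank is less than $2m$.
2. Draw an $n\times\rho$ matrix $\Gamma$ of independent standard Gaussian entries.
3. Let $Q$ be the orthogonal projection onto the sum of the ranges of $P_1$ and $P_2^{1/2}\Gamma$.

The rank of $Q$ is at most $r$. The next lemma shows that $Q$ rarely shortens a distance. It is a tail bound in the spirit of Ref. [16], for the regularizing effect studied in expectation in Ref. [20].

**Lemma 2.** *Let $\Lambda\succeq0$ and let $\Pi$ be the orthogonal projection onto the range of $\Lambda^{1/2}\Gamma$. For every vector $v$,*

$$\Pr\big[v^\top\Pi v<v^\top\Lambda(I+\Lambda)^{-1}v\big]\le\Big(\frac{e\operatorname{tr}\Lambda}\rho\Big)^{\rho/2}.$$

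The proof is in Appendix A.3. Apply the lemma with $\Lambda=2tP_2$, where $0<t\le1$. Then $\Lambda\preceq I$, so $\Lambda(I+\Lambda)^{-1}\succeq tP_2$. The projection onto the range of $P_1$ dominates $P_1$, and the two ranges in step 3 are orthogonal. Therefore

$$\Pr\big[d_{jk}(Q)<t\,d_{jk}(P)\big]\le\alpha t^{\rho/2},\qquad\alpha=(2em/\rho)^{\rho/2}\le1.$$

Define the shrinkage $R_{jk}=\max\{1,d_{jk}(P)/d_{jk}(Q)\}$, with $R_{jk}=1$ if $d_{jk}(P)=0$. Since $\rho/2\ge8m$, integration of the tail gives

$$\mathbb E\big[R_{jk}^{4m}\,\mathbf 1_{R_{jk}>1}\big]\le\alpha\Big(1+\frac{4m}{\rho/2-4m}\Big)\le2\alpha.\tag{6}$$

### 4.2. Comparison of the information

By (1), a shortened pair costs an amount proportional to its confusion weight. These weights depend on $Q$, and are largest for the very pairs that $Q$ has shortened. The following deterministic bound handles this dependence.

**Lemma 3.** *Let $Q\succeq0$ have rank at most $r$, let $L\ge16$ satisfy $mL\ge r+1$, and put*

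$$w_k=\sum_{i=1}^Kp_ie^{-d_{ik}(Q)/L}.$$

*Suppose that $a_k^S(Q)\le mL+1-\log w_k$ for all $k\in S$. Then, for $j,k\in S$,*

$$\pi^S_{jk}(Q)\le e^{2r+99m}\,p_jp_k\,e^{a_j^S(Q)+a_k^S(Q)}\sqrt{w_jw_k}\;e^{-d_{jk}(Q)/L}.$$

The proof is in Appendix A.4.

**Proposition 3.** *Let $C=e^{24}$. For every $(P,\tau)\in\mathcal D$ and $r\ge18m$, the rounded projection satisfies*

$$\mathbb E\big[(F(P,\tau)-\mathcal I(Q))_+\big]\le\tfrac12(Cm/r)^{r/2}.$$

**Proof.** Put $\beta=r/m$ and $L=\beta^2$, and let $w_k$ be as in Lemma 3. Write $\kappa_{jk}=\kappa_{jk}(P)$.

*Step 1: choice of a group.* Put $\tau_k'=\min\{\tau_k,\;mL-\log w_k\}$. Given $Q$, choose $S$ to minimize

$$\mathcal I_S(Q)+\sum_{k\notin S}p_k\tau'_k.$$

Comparison with the set of all classes shows that this minimum is at most $\mathcal I(Q)$. Comparison with $S\setminus\{k\}$, together with (2), gives

$$a_k^S(Q)\le\tau_k'+1\qquad(k\in S).\tag{7}$$

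Use this $S$ in (4) and apply (1). We obtain $F(P,\tau)\le\mathcal I(Q)+E_1+E_2$, where

$$E_1=\sum_kp_k(\tau_k-\tau'_k),\qquad E_2=\frac14\sum_{j,k\in S}\pi_{jk}^S(Q)\,d_{jk}(P)\,\mathbf 1_{R_{jk}>1}.$$

*Step 2: removal of the dependence on $S$.* Since $x_+\le e^x$,

$$E_1\le e^{-mL}\sum_{i,k}p_ip_ke^{\tau_k}e^{-d_{ik}(Q)/L}.$$

By (7), Lemma 3 applies, and $a_k^S(Q)\le\tau_k+1$. Use $\sqrt{w_jw_k}\le(w_j+w_k)/2$, symmetry in $j$ and $k$, and the definition of $w_k$. Extending the sums to all classes gives

$$E_2\le\frac{e^{2r+101m}}4\sum_{i,j,k}p_ip_jp_k\,e^{\tau_j+\tau_k}\,d_{jk}(P)\,\mathbf 1_{R_{jk}>1}\,e^{-d_{jk}(Q)/L}\,e^{-d_{ik}(Q)/L}.$$

*Step 3: expectations.* For every pair of classes,

$$e^{-d_{jk}(Q)/L}\le\Big(1+\frac{d_{jk}(Q)}{2mL}\Big)^{-2m}\le R_{jk}^{2m}\Big(1+\frac{d_{jk}(P)}{2mL}\Big)^{-2m}.$$

The quantity $(1+d_{jk}(P)/(2mL))^{-m}$ is at most each of $1$, $(2L)^m\kappa_{jk}$ and $2mL/d_{jk}(P)$. Hence

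$$e^{-d_{jk}(Q)/L}\le(2L)^mR_{jk}^{2m}\kappa_{jk},\qquad d_{jk}(P)\,e^{-d_{jk}(Q)/L}\le2mL(2L)^mR_{jk}^{2m}\kappa_{jk}.$$

By (6), $\mathbb ER_{ik}^{2m}\le3$. Considering which of the two shrinkages is larger, we also have

$$\mathbb E\big[\mathbf 1_{R_{jk}>1}R_{jk}^{2m}R_{ik}^{2m}\big]\le\mathbb E\big[R_{jk}^{4m}\mathbf 1_{R_{jk}>1}\big]+\mathbb E\big[R_{ik}^{4m}\mathbf 1_{R_{ik}>1}\big]\le4\alpha.$$

Constraint (3), used once and then twice, bounds the remaining sums:

$$\sum_{i,k}p_ip_ke^{\tau_k}\kappa_{ik}\le3,\qquad\sum_ip_i\sum_kp_ke^{\tau_k}\kappa_{ik}\sum_jp_je^{\tau_j}\kappa_{jk}\le9.$$

Thus

$$\mathbb EE_1\le9(2L)^me^{-mL},\qquad\mathbb EE_2\le18mL(2L)^{2m}e^{2r+101m}\alpha.\tag{8}$$

*Step 4: constants.* For $\beta\ge18$ we have $(2L)^{2m}\le e^r$, $18mL\le e^r$ and $101m\le6r$. Also

$$\alpha\le(e^2/\beta)^{r/2-m}\le e^{7r/6}\beta^{-r/2}.$$

The first bound in (8) is therefore at most $\beta^{-r/2}$, and the second at most $e^{67r/6}\beta^{-r/2}$. Their sum is at most $\frac12e^{12r}\beta^{-r/2}$. $\square$

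### 4.3. Near-optimality of the extracted features

**Theorem 1.** *Consider any HOG problem, integers $m\ge1$ and $r\ge18m$, and $\eta,\gamma\in(0,1)$. A randomized algorithm returns a matrix $A$ with at most $r$ columns such that, with probability at least $1-\gamma$,*

$$\mathcal I(\Omega;A^\top X)\ge\mathcal I_m^*-(Cm/r)^{r/2}-\eta,\qquad C=e^{24}.$$

*Its running time is polynomial in the input size, $1/\eta$ and $\log(1/\gamma)$, with an exponent that does not depend on $m$ or $r$.*

**Proof.** If $r\ge n$, return the identity. Otherwise Propositions 1 and 2 give a point of $\mathcal D$ with $F\ge\mathcal I_m^*-\eta/2$. By Proposition 3 and Markov's inequality, one rounding loses at most $(Cm/r)^{r/2}$ with probability at least $1/2$. Round $O(\log(1/\gamma))$ times. Estimate each $\mathcal I(Q)$ to within $\eta/4$ by sampling, as in Appendix A.2, and keep the best. $\square$

In particular, if $r\ge e^2Cm$, the loss is at most $e^{-r}+\eta$. So $O(m+\log(1/\varepsilon))$ features suffice for a loss of $\varepsilon$.

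## 5. Limits of tractable feature extraction

### 5.1. Equal covariance matrices

The next theorem shows that the rate in Theorem 1 belongs to the problem rather than to our method.

**Theorem 2.** *Fix $r\ge m\ge1$ and put $c=10^{-5}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every HOG problem and with probability at least $2/3$, a matrix $A$ with at most $r$ columns such that*

$$\mathcal I(\Omega;A^\top X)\ge\mathcal I_m^*-\Big(\frac{c\,m}{r\log(2r/m)}\Big)^{r/2}.$$

*This holds even for equiprobable classes.*

The proof is in Appendix A.5. Let $\delta(m,r)$ be the infimum of the losses that randomized polynomial-time algorithms can guarantee on all HOG problems. Taking logarithms in Theorems 1 and 2 gives the following.

**Corollary 1.** *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then*

$$\delta(m,r)=\exp\Big(-\big(\tfrac12+o(1)\big)\,r\log\frac rm\Big)\qquad\text{as }r/m\to\infty.$$

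*For fixed $m$ and $\varepsilon\to0$, the least number of efficiently computable features that match the best $m$ features to within $\varepsilon$ nats is*

$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

### 5.2. Unequal covariance matrices

The model after HOG in the hierarchy of Ref. [2] is that of Kumar and Andreou [1]. Its classes are Gaussian with distinct covariance matrices, and there is a common noise subspace. Any Gaussian problem takes this form once an independent noise coordinate is appended. Theorem 1 has no counterpart there.

**Theorem 3.** *Fix integers $r\ge1$ and $\ell\ge2$, and $\eta>0$. For equiprobable Gaussian classes with arbitrary nonsingular covariance matrices, it is NP-hard to distinguish between the following cases:*

1. *some single feature has $\mathcal H(\Omega\mid a^\top X)\le\eta$;*
2. *every matrix $A$ with $r$ columns has $\mathcal H(\Omega\mid A^\top X)\ge\log\ell-\eta$.*

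The proof is in Appendix A.6. The equivocation of given features can be estimated by sampling, and $\ell$ is arbitrary. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no fixed number of efficiently computed features is guaranteed to come within any fixed number of nats of $\mathcal I_1^*$.

## 6. Examples

**Example 1.** Take $K=4N$ equiprobable classes in $\mathbb R^{N+1}$, with identity covariance and means $\pm Te_i\pm se_0$ for $i=1,\dots,N$. When $T>s\sqrt N$, the first $N$ LDA features span $e_1,\dots,e_N$. They cannot see the second sign, so their error is at least $1/2$. The same holds for HDA, which equals LDA here.

Now take a unit vector with coordinate $1/\sqrt2$ along $e_0$ and distinct positive remaining coordinates. For large $s$, and then large $T$, this one feature separates all the classes almost perfectly. So LDA with $K/4$ features falls almost $\log2$ short of $\mathcal I_1^*$. Theorem 1 comes within any given tolerance with a number of features independent of $K$.

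**Example 2.** Let the means be uniformly distributed on $\{-\sigma,\sigma\}^n$. By the Gaussian entropy bound, any $r$ features carry at most $\frac r2\log(1+\sigma^2)$ nats. Yet for $P=(m/n)I$, the value $\mathcal I(P)$ tends to $m\sigma^2/2$ as $n\to\infty$. Maximizing $\mathcal I(P)$ alone thus overestimates the attainable information without bound. Constraint (3) corrects this. For this $P$ all $d_{jk}(P)\le4m\sigma^2$, so

$$F(P,\tau)\le\sum_kp_k\tau_k\le\log3+m\log(1+4\sigma^2).$$

## 7. Discussion and prospects

### 7.1. Departure from zero information loss

Suppose that the best $m$ features of a HOG problem lose $\lambda=\mathcal I(\Omega;X)-\mathcal I^*_m$ nats. For the features $Y=A^\top X$ of Theorem 1, put $\lambda'=\lambda+(Cm/r)^{r/2}+\eta$. Then $\mathcal I(\Omega;X\mid Y)\le\lambda'$.

The increase in the Bayes error $P_e$ is at most the mean total variation distance between the posteriors given $X$ and given $Y$. The inequalities of Pinsker and Jensen therefore give

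$$P_e(\Omega\mid A^\top X)\le P_e(\Omega\mid X)+\sqrt{\lambda'/2}.$$

Thus the Bayes optimality proved in Ref. [2] for $\lambda=0$ has a stable and tractable form, uniformly in $K$ and $n$. Example 1 shows that LDA has no such stability.

### 7.2. One list of features for all dimensions

LDA provides one ordered list of features that serves every $m$. The same can be arranged here. Apply Theorem 1 for $m'=1,2,4,\dots$ with $r=\lceil e^2C\rceil m'$, and concatenate the outputs. With high probability, for every $m$ and $\varepsilon$, the first $O(m+\log(1/\varepsilon))$ features carry at least $\mathcal I^*_m-\varepsilon-\eta$ nats. To see this, take the least $m'\ge\max\{m,\log(1/\varepsilon)\}$ in the sequence.

### 7.3. Prospects

Our constants are large and have not been optimized. Theorem 1 settles the rate, but it is not a numerical guarantee for small $r/m$, and we have not tested the criterion on data. A factor $\log(2r/m)$ also separates the bases in Theorems 1 and 2, although it does not affect Corollary 1. Finally, we have assumed known parameters. The best guarantee for $r$ close to $m$, and the effect of estimating the parameters, are left for further work.

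## Summary

For Gaussian classes with a known common covariance matrix, a concave criterion followed by a random projection matches the information of the best $m$ features to within $\varepsilon$, using $O(m+\log(1/\varepsilon))$ features. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the loss decays with the best possible exponent as $r/m\to\infty$, and no comparable guarantee exists for unequal covariance matrices.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

We use the following result [11–13]. Let $M$ be finitely supported, let $Z$ be an independent standard Gaussian vector, and put $Y=P^{1/2}M+Z$. Then $\mathcal I(M;Y)$ is concave in $P\succeq0$, with gradient $\frac12\mathbb E\operatorname{Cov}(M\mid Y)$. The function and its gradient are continuous up to the boundary of the cone.

Let $M=\mu_\Omega$ conditioned on $\Omega\in S$, and let $p(S)=\sum_{k\in S}p_k$. Then

$$\mathcal I_S(P)=p(S)\,\mathcal I(M;Y)-p(S)\log p(S).$$

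Writing the covariance as half the second moment of the difference of two independent posterior draws, the gradient of $\mathcal I_S$ is

$$\frac14\sum_{j,k\in S}\pi^S_{jk}(\mu_j-\mu_k)(\mu_j-\mu_k)^\top.$$

This gives (1).

Next, with $\psi(x)=-x\log x$,

$$\mathcal I_S=\int\psi(q_S)+\sum_{k\in S}p_k\int\varphi_k\log\varphi_k.$$

A concave function of a nonnegative additive set function is submodular, so $\mathcal I_S$ is submodular. Concavity also gives $\psi(q_S)-\psi(q_S-p_k\varphi_k)\ge p_k\varphi_k(-\log q_S-1)$. Integration yields (2). $\square$

### A.2. Proof of Proposition 2

*Estimates.* The quantity $\mathcal I_S$ equals $\sum_{k\in S}p_k\log(1/p_k)$ minus $p(S)$ times the mean entropy of the posterior within $S$. That entropy lies in $[0,\log K]$. Likewise, $\pi_{jk}^S$ is $p(S)$ times the mean product of two posterior probabilities. By Hoeffding's inequality, both can be estimated to additive accuracy $\xi$ with a number of samples polynomial in $K$, $1/\xi$ and the logarithm of the inverse failure probability. We use fresh samples at each call and a union bound.

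*An approximate minimizer in (4).* Constraint (3) with $j=k$ gives $\tau_k\le\log(3/p_k)$. Also $0\le a_k^S\le\log(1/p_k)$. So the bracket in (4) is a submodular function with values in $[0,\log3K]$.

Its Lovász extension is convex and has the same minimum. The extension has subgradients whose coordinates are differences of two function values, and its value at a point is an average of the values on the level sets of that point [21]. Apply projected subgradient descent on $[0,1]^K$ with the estimated values, and choose the best level set. The estimation errors add $O(K\xi)$ to the usual error bound. So an $\eta/4$-minimizer $S$ is found in polynomial time.

*An affine upper bound.* Since $q_S\ge(p_jp_k\varphi_j\varphi_k)^{1/2}$, we have $\pi^S_{jk}(P)\le e^{-d_{jk}(P)/8}$. Take confidence bounds $\pi^-_{jk}\le\pi^S_{jk}(P)\le\pi^+_{jk}$, at most $2\xi$ apart and clipped to $[0,e^{-d_{jk}(P)/8}]$. Take also $\mathcal I^+\in[\mathcal I_S(P),\mathcal I_S(P)+2\xi]$. By (1), the affine function

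$$\bar F(P',\tau')=\mathcal I^++\sum_{k\notin S}p_k\tau'_k+\frac14\sum_{j,k\in S}\big(\pi^+_{jk}d_{jk}(P')-\pi^-_{jk}d_{jk}(P)\big)$$

is at least $F$ on $\mathcal D$. Moreover, $\sup_{d\ge0}d\min\{2\xi,e^{-d/8}\}=O(\xi\log(1/\xi))$. So an inverse polynomial $\xi$ ensures $\bar F(P,\tau)\le F(P,\tau)+\eta/2$, however far apart the means are.

*Optimization.* The set $\mathcal D$ contains a ball of radius $1/(2n)$ around the point with $P=I/(2n)$ and all $\tau_k=1/2$. It lies in a ball of polynomial radius, and its constraints are explicit. Run the ellipsoid method [22]. At an infeasible centre, cut with a violated constraint. At a feasible centre $z$, discard the points where $\bar F<\bar F(z)$.

Shrink $\mathcal D$ towards a maximizer by the factor $\eta/(2\log3K)$. By concavity, $F\ge\max F-\eta/2$ on the shrunken copy. After polynomially many steps, the ellipsoid has smaller volume than this copy. So some point of the copy was discarded at a feasible centre $z$, and there $\bar F(z)\ge\max F-\eta/2$. The feasible centre with the largest value of its own bound $\bar F$ therefore has $F\ge\max F-\eta$. $\square$

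*Precision.* For rational input, polynomially many bits suffice throughout. For the ellipsoid method this is standard [22]. Before rounding, mix the output with the interior point above, with weight $\eta/\log3K$. This costs at most a further $\eta$ and bounds the eigenvalues of $P$ below by an inverse polynomial. The nonzero singular values of $P_2^{1/2}\Gamma$ then exceed $2^{-\mathrm{poly}}$ with overwhelming probability, so $Q$ can be computed accurately. By (1), an error of norm $\xi$ in $Q$ changes $\mathcal I(Q)$ by at most $\frac\xi4\max_{j,k}|\mu_j-\mu_k|^2$.

### A.3. Proof of Lemma 2

Put $w=(I+\Lambda)^{-1}v$ and $z=\Lambda^{1/2}w$. The claim is trivial if $z=0$. Otherwise let $u=z/|z|$ and write $\Gamma=ug^\top+\Gamma'$. Here $g=\Gamma^\top u$ is standard Gaussian in $\mathbb R^\rho$ and independent of $\Gamma'=(I-uu^\top)\Gamma$. Let

$$W=\Gamma'^\top\Lambda\Gamma',\qquad\mathcal E=\{W^{1/2}y:|y|\le1\}.$$

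Suppose that $g\notin\mathcal E$. By separation and rescaling, there is an $x$ with $g^\top x=|z|$ and $x^\top Wx\le|z|^2$. Then

$$v-\Lambda^{1/2}\Gamma x=w-\Lambda^{1/2}\Gamma'x.$$

The two vectors on the right are orthogonal, because $z^\top\Gamma'=0$. Hence

$$|v-\Pi v|^2\le|w|^2+|z|^2=v^\top(I+\Lambda)^{-1}v,$$

which means that $v^\top\Pi v\ge v^\top\Lambda(I+\Lambda)^{-1}v$.

The unit ball of $\mathbb R^\rho$ has volume at most $(2\pi e/\rho)^{\rho/2}$, and the density of $g$ is at most $(2\pi)^{-\rho/2}$. Therefore $\Pr[g\in\mathcal E\mid W]\le(e/\rho)^{\rho/2}\sqrt{\det W}$. By Hadamard's inequality and the independence of the columns of $\Gamma'$,

$$\mathbb E\sqrt{\det W}\le\prod_{i=1}^\rho\mathbb E\sqrt{W_{ii}}\le(\operatorname{tr}\Lambda)^{\rho/2}.\qquad\square$$

### A.4. Proof of Lemma 3

Realize the points $y_i$ in $\mathbb R^r$, and write $a_k=a_k^S(Q)$. We first bound $q_S$ below by one Gaussian for each $k\in S$.

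Let $Z$ be standard Gaussian. Given $Z$, draw $J\in S$ from the posterior at $y_k+Z$:

$$\Pr[J=i\mid Z]=\frac{p_i\varphi_i(y_k+Z)}{q_S(y_k+Z)}.$$

Let $\nu$ be the marginal distribution of $J$, and let $U=y_J-y_k$. Define

$$D_k=\sum_i\nu_i\log\frac{\nu_i}{p_i},\qquad x_k=\mathbb EU,\qquad V_k=\mathbb E|U-x_k|^2.$$

At the point $y_k+Z$ we have the identity

$$\log\frac{\varphi_k}{q_S}=\log\frac{\Pr[J\mid Z]}{p_J}+\frac{|U|^2}2-Z^\top U.$$

The first term on the right has mean $D_k+\mathcal I(J;Z)\ge D_k$. Also,

$$\mathbb EZ^\top U=\mathbb EZ^\top(U-x_k)\le\sqrt{rV_k}\le r+V_k/4.$$

Taking expectations in the identity gives

$$D_k+\tfrac12|x_k|^2+\tfrac14V_k\le a_k+r.\tag{A.1}$$

Jensen's inequality gives $\log\sum_ip_ie^{f_i}\ge\sum_i\nu_if_i-D_k$ for any numbers $f_i$. Applied to the sums defining $q_S$ and $w_k$, it yields

$$q_S(y)\ge e^{-D_k-V_k/2}\,\varphi(y-y_k-x_k)\quad\text{for all }y,\tag{A.2}$$

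$$-\log w_k\le D_k+(|x_k|^2+V_k)/L.\tag{A.3}$$

Combine (A.1), (A.3) and the hypothesis $a_k+r\le2mL-\log w_k$. We obtain $(\frac14-\frac1L)(|x_k|^2+V_k)\le2mL$. Since $L\ge16$, it follows that

$$|x_k|^2+V_k\le11mL,\qquad-D_k\le\log w_k+11m.\tag{A.4}$$

Now bound $q_S$ below by the geometric mean of (A.2) for $j$ and for $k$. Put $\Delta=y_j-y_k$ and $u=x_j-x_k$. Completing the square gives

$$\begin{aligned}\log\int\frac{\varphi_j(y)\varphi_k(y)\,dy}{\sqrt{\varphi(y-y_j-x_j)\,\varphi(y-y_k-x_k)}}&=\frac{|x_j+x_k|^2}4-\frac{|\Delta|^2}4+\frac{|\Delta+u|^2}8\\&=\frac{|x_j|^2+|x_k|^2}2-\frac{|\Delta-u|^2}8.\end{aligned}$$

With (A.1) and (A.4), we conclude that

$$\begin{aligned}\log\frac{\pi^S_{jk}}{p_jp_k}&\le a_j+a_k+2r-\frac{D_j+D_k}2-\frac{|\Delta-u|^2}8\\&\le a_j+a_k+2r+11m+\log\sqrt{w_jw_k}-\frac{|\Delta-u|^2}8.\end{aligned}$$

Finally, $|u|^2\le44mL$ by (A.4). Hence

$$\frac{|\Delta|^2}L\le\frac{2|\Delta-u|^2+2|u|^2}L\le\frac{|\Delta-u|^2}8+88m.$$

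Since $|\Delta|^2=d_{jk}(Q)$, the lemma follows. $\square$

### A.5. Proof of Theorem 2

We use the following result.

**Lemma 4 (Briët, Regev and Saket [17]).** *For every $\xi>0$ there is an integer $N$ for which the following problem is NP-hard. Given a finite set $\mathcal V$ and a subspace $\mathcal B\subseteq(\mathbb R^N)^{\mathcal V}$ defined by integer linear equations, distinguish between:*

- *YES: $\mathcal B$ contains a vector $b^*$ each of whose blocks $b_v^*$ is a standard basis vector;*
- *NO: every $b\in\mathcal B$ satisfies $\mathbb E_v\|b_v\|_4\le\xi\,(\mathbb E_v|b_v|^2)^{1/2}$, where $v$ is uniform on $\mathcal V$.*

This is the real case of the reduction in Section 3 of Ref. [17]. In the numbering of the arXiv version, it follows from Theorem 2.1, the proof of Lemma 3.2, and Lemma 3.3. Their map $f$ is taken to be the identity from $\ell_2^N$ to $\ell_4^N$, and their parameters $\tau$ and $\varepsilon$ are both $\xi/5$. The test by random signs used below also comes from Refs. [17,18].

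By repeating blocks, we may assume that $|\mathcal V|$ is a square. Let $u_{v,i}$ be $\sqrt{|\mathcal V|}$ times the orthogonal projection of the coordinate vector $(v,i)$ onto $\mathcal B$. These vectors are rational. For any vector $a$, the numbers $b_v(i)=a^\top u_{v,i}$ define an element of $\mathcal B$ with

$$\mathbb E_v|b_v|^2\le|a|^2.\tag{A.5}$$

In the YES case, the unit vector $a^*=b^*/\sqrt{|\mathcal V|}$ gives $b=b^*$.

We also need two standard bounds in terms of the Bhattacharyya coefficients $\mathrm{BC}_{jk}=\int\sqrt{f_jf_k}$ of class densities $f_k$. First,

$$\mathcal H(\Omega\mid Y)\le\sum_{j\ne k}\sqrt{p_jp_k}\;\mathrm{BC}_{jk}.\tag{A.6}$$

This follows by applying $-x\log x\le\sqrt{x(1-x)}$ to each posterior probability. Second, for two equiprobable classes, $\mathcal H(\Omega\mid Y)\ge2(\log2)P_e$ and $P_e\ge\mathrm{BC}^2/4$ [23,24]. Hence

$$\mathcal H(\Omega\mid Y)\ge\mathrm{BC}^2/3.\tag{A.7}$$

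For Gaussians with identity covariance whose means have squared distance $d$, we have $\mathrm{BC}=e^{-d/8}$.

*Construction.* Put

$$\beta=r/m,\qquad s=\big\lceil(50\beta\log2\beta)^{1/2}\big\rceil,\qquad G=(1+2s^2)^{-r/2},\qquad\xi=G/(8srm).$$

This choice of $s$ gives $s^2\ge2\beta\log(1+2s^2)+14$, and therefore $e^{-s^2m/4}\le G/32$. It also gives $1+2s^2\le202\beta\log2\beta$, so $G/16$ is at least the loss stated in the theorem.

The observation space consists of $m$ copies of $(\mathbb R^N)^{\mathcal V}$ and one further axis $e_0$. Number the pairs $(v,x)\in\mathcal V\times\{-1,1\}^{m\times N}$ by $t=1,2,\dots$. Let $z_t$ have component $\sum_ix_{li}u_{v,i}$ in copy $l$ and component zero along $e_0$. For each $t$ create two classes, with means

$$Tt\,e_0\pm s\,z_t.$$

All classes have identity covariance and equal priors. Choose an integer $T>2s$ of polynomial size with $Ke^{-(T-2s)^2/16}\le G/32$. Since $m$, $r$ and $N$ are fixed, the instance has polynomial size.

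*YES case.* Let $a_l$ be $a^*$ placed in copy $l$. Use the orthonormal features $(a_1+e_0)/\sqrt2,a_2,\dots,a_m$. Each $a_l^\top z_t$ equals $\pm1$. So the two means with the same $t$ are projected to squared distance at least $2s^2m$. Means with different $t$ are projected to distance at least $(T-2s)/\sqrt2$. By (A.6),

$$\mathcal H(\Omega)-\mathcal I_m^*\le e^{-s^2m/4}+Ke^{-(T-2s)^2/16}\le G/16.$$

*NO case.* Let $A$ have $r$ orthonormal columns. Write $A^\top z_t=\sum_{l,i}x_{li}B_{vli}$, where $B_{vli}\in\mathbb R^r$ is the image under $A^\top$ of $u_{v,i}$ placed in copy $l$. Put

$$W_v=\sum_{l,i}B_{vli}B_{vli}^\top,\qquad\theta_v=\Big(\sum_{l,i}|B_{vli}|^4\Big)^{1/4}.$$

By (A.5), $\mathbb E_v\operatorname{tr}W_v\le r$. Apply the NO condition to each column of $A$ in each copy. The triangle inequality then gives $\mathbb E_v\theta_v\le rm\xi$.

Revealing $t$ can only reduce the equivocation. By (A.7),

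$$\mathcal H(\Omega\mid A^\top X)\ge\tfrac13\,\mathbb E_v\mathbb E_x\,e^{-s^2|A^\top z_t|^2}.$$

For a standard Gaussian vector $g\in\mathbb R^r$,

$$\mathbb E_xe^{-s^2|A^\top z_t|^2}=\mathbb E_g\prod_{l,i}\cos\big(\sqrt2\,s\,g^\top B_{vli}\big).$$

We have $|\cos y-e^{-y^2/2}|\le y^4/8$. Replacing every cosine by the corresponding exponential therefore changes this expectation by at most $\frac32s^4\theta_v^4$. Both expectations lie in $[0,1]$, so the change is at most $\min\{1,\frac32s^4\theta_v^4\}\le2s\theta_v$. The new expectation is

$$\det(I+2s^2W_v)^{-1/2}\ge\big(1+2s^2\operatorname{tr}W_v/r\big)^{-r/2}.$$

The right side is convex and decreasing in $\operatorname{tr}W_v$, so its average over $v$ is at least $G$. Consequently

$$\mathcal H(\Omega\mid A^\top X)\ge\tfrac13(G-2srm\xi)=G/4.$$

*Conclusion.* An algorithm with loss at most $G/16$ returns features with equivocation at most $G/8$ in the YES case. In the NO case, any $r$ or fewer features have equivocation at least $G/4$. Since $G$ is a constant, sampling distinguishes the two cases in polynomial time. This places NP in BPP. $\square$

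### A.6. Proof of Theorem 3

Use Lemma 4 and the vectors $u_{v,i}$, with one copy of $(\mathbb R^N)^{\mathcal V}$ and an axis $e_0$. Number the pairs $(v,f)\in\mathcal V\times\mathbb Z_\ell^N$ by $t=1,2,\dots$. For each $t$ and each $h\in\mathbb Z_\ell$, create a class with mean $Tt\,e_0$ and covariance matrix

$$I+\sum_{i=1}^Ns^{1+[f_i+h]}\,u_{v,i}u_{v,i}^\top.$$

Here $[\cdot]$ denotes the residue in $\{0,\dots,\ell-1\}$. All priors are equal. The integers $s\ge2$ and $T$, and the parameter $\xi$, are chosen below.

*YES case.* Use the feature $(a^*+e_0)/\sqrt2$. If $b^*_v$ is the $i$th basis vector, the projected class has mean $Tt/\sqrt2$ and variance $1+\frac12s^{1+[f_i+h]}\le s^\ell$. Two classes with the same $t$ have variance ratio at least $s/2$, so their Bhattacharyya coefficient is at most $(8/s)^{1/4}$. For different $t$, the coefficient is at most $e^{-T^2/(16s^\ell)}$. By (A.6), the equivocation is at most

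$$\ell(8/s)^{1/4}+Ke^{-T^2/(16s^\ell)}.$$

This is at most $\eta$ for a constant $s=s(\ell,\eta)$ and a $T$ of polynomial size.

*NO case.* Let $A$ have $r$ orthonormal columns. Put $B_{vi}=A^\top u_{v,i}$ and $\theta_v=(\sum_i|B_{vi}|^4)^{1/4}$. As before, $\mathbb E_v\theta_v\le r\xi$.

Write the projected covariance matrix as $W_v+E$, where $W_v$ is its average over $f$. This average does not depend on $h$. For fixed $h$, the residues $[f_i+h]$ are independent, so

$$\mathbb E_f\|E\|_F^2\le s^{2\ell}\theta_v^4.$$

Both $W_v$ and $W_v+E$ dominate $I$. Bounding the divergence by its symmetrized version gives

$$\mathrm{KL}\big(\mathcal N(0,W_v+E)\,\|\,\mathcal N(0,W_v)\big)\le\tfrac12\operatorname{tr}\big(W_v^{-1}E(W_v+E)^{-1}E\big)\le\tfrac12\|E\|_F^2.$$

Given $t$, the information about $h$ is at most the average over $h$ of these divergences. It is also at most $\log\ell$. Its average over $f$ is therefore at most

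$$\min\{\log\ell,\;s^{2\ell}\theta_v^4\}\le(\log\ell)^{3/4}s^{\ell/2}\theta_v.$$

Hence

$$\mathcal H(\Omega\mid A^\top X)\ge\mathcal H(h\mid A^\top X,t)\ge\log\ell-(\log\ell)^{3/4}s^{\ell/2}r\xi.$$

A sufficiently small constant $\xi$ makes the last term at most $\eta$. $\square$
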